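# How many pixels does it take to unfold a sphere size distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wavelet methods for Wicksell's corpuscle problem treat the radii of the section profiles as exact, although in practice they are read from digital images. We determine what digitization costs. The spheres form a Poisson process, the pixels are points fixed in advance, and each pixel reports which profiles cover it. The unknown intensity of the squared radii is supported in $[0,1]$ and lies in a ball of the Besov space $B^\alpha_{p,2}$, with $1\le p\le2$ and $\alpha>1/p-1/2$.

No arrangement of $N$ pixels has a maximal mean integrated squared error of smaller order than $N^{-2\alpha/(2\alpha+3)}$. When $\alpha>3/p-3/2$, this rate is attained by a series of square images at dyadic magnifications, and it is attained by a single square image if and only if $p=2$. In the same range, adapting the design to an interval of values of $\alpha$ replaces $N$ by $N/\log N$. For the remaining parameters we find the minimax rate up to a logarithmic factor. We also show that, for $p=2$ and $\alpha\ge1/2$, the linear estimator of Antoniadis, Fan and Gijbels, with a $C^3$ wavelet and radii computed from pixel counts, cannot beat $N^{-2\alpha/(2\alpha+4)}$ on a square image.

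*Key words and phrases:* Abel integral equation, Besov spaces, corpuscle problem, digital discs, lattice points, minimax lower bounds, thresholding.

*AMS subject classifications:* Primary 62G07; secondary 62C20, 62M30.

RUNNING HEAD: Wicksell's problem from pixels.

## 1 Introduction

Suppose that an opaque specimen containing spheres of random sizes is cut by a plane. Wicksell's problem (Wicksell (1925)) is to recover the size distribution of the spheres from the circular profiles in the section. In terms of squared radii, the intensity $v$ of the profiles and the suitably scaled intensity $u$ of the spheres are related by

$$v(x)=Au(x)=\frac1{\sqrt\pi}\int_x^\infty\frac{u(y)}{\sqrt{y-x}}\,dy. \tag{1}$$

Recovering $u$ amounts to a differentiation of order $1/2$.

Antoniadis, Fan and Gijbels (2000), hereafter AFG, applied the wavelet-vaguelette method of Donoho (1995) to this equation over Besov classes. Kerkyacharian et al. (2007) and Willer (2009) later obtained upper and lower bounds in a white noise version of the problem. For the distribution function, efficient estimators are given by Golubev and Levit (1998) and Gili et al. (2023).

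None of these results accounts for the image from which the radii are taken. In the real example of AFG, the radii are extracted from micrographs by software, and the smallest profiles cannot be measured. Their adaptive estimator, on the other hand, uses scales as fine as $(\log n)/n$ in a sample of size $n$. A detector with $N$ pixels can record many profiles coarsely or a few of them accurately. This raises the question of how much of the theory survives digitization, and how far any other method or arrangement of the pixels could improve on it.

The answer is simplest in the squared radii used by AFG. A grid of spacing $\epsilon$ determines the squared radius of most discs to within $O(\epsilon^2)$, whatever their size. Resolving a scale $h$ therefore costs about $1/h$ pixels per profile. We prove that this is enough, and that no arrangement of points does better. Counting the pixels in a profile is much less accurate. It also introduces a systematic ripple, which the inversion of (1) amplifies.

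Section 2 describes the model and the related literature. Section 3 gives the lower bounds, and Section 4 constructs an estimator which attains them. Section 5 treats the estimator of AFG applied to pixel counts. All proofs are in the Appendix.

## 2 The functional framework

Digitization is a form of grouping, and binned data in inverse problems were studied by Johnstone and Silverman (1991). Here the grouping is not of the usual kind, since it depends on the unknown position of each disc. The set of circles compatible with one digital pattern has been described by Worring and Smeulders (1995). The variance of the number of lattice points in a randomly placed disc was computed by Kendall (1948).

The closest statistical results concern density estimation when each observation is reduced to a few bits. Barnes et al. (2020) obtain lower bounds from the trace of the Fisher information of a quantized observation. Acharya et al. (2021) find the rates over Besov classes, using a different quantizer at each wavelet level. Our lower bounds adapt the trace idea, and our designs also share the budget between levels. In those papers the quantizer sees the observation exactly and may be chosen freely. Here one only chooses points in the plane, and the centres of the discs are unknown. We know of no earlier minimax result for this observation scheme.

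Let the sphere centres form a Poisson process of intensity $N_V$, and let the squared radii be independent with a density $g$ on $[0,1]$. Put $u=\sqrt\pi N_Vg$. The centres $c_i$ and squared radii $X_i$ of the profiles then form a Poisson process on $\mathbb R^2\times(0,1]$ with intensity $dc\,v(x)\,dx$, where $v=Au$. We estimate $u$, which determines both $N_V$ and $g$. With one profile per unit area on average, $u$ is the function $\bar g$ of AFG.

A *design* is a finite set $Z\subset\mathbb R^2$, whose points are called pixels. With $B(c,\rho)$ denoting a closed disc, the data are the nonempty sets

$$D_i=Z\cap B(c_i,\sqrt{X_i}),$$

listed with multiplicity. Thus, as in AFG, profiles do not interfere with one another. The ordinary black and white image is a function of these data, so our lower bounds apply to it too.

A *square image* of spacing $\epsilon\le1$ and area $n=L^2$ is a translate of $\epsilon\mathbb Z^2\cap[-2,L+2]^2$, where $L\ge1$ is a multiple of $\epsilon$. It has between $n/\epsilon^2$ and $36n/\epsilon^2$ pixels. A profile is *retained* if its lexicographically first pixel lies in $[0,L)^2$. The margin ensures that retained profiles are seen whole.

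Fix a Littlewood–Paley decomposition $u=\sum_{l\ge0}u_l$ (see Triebel (1983)) and put $\|u\|_{\alpha p2}^2=\sum_l2^{2l\alpha}\|u_l\|_p^2$. We consider the classes

$$\mathcal U=\{u\ge0:\ \operatorname{Supp}(u)\subset[0,1],\ \|u\|_{\alpha p2}\le M\}.$$

Throughout we assume that

$$1\le p\le2,\qquad \beta:=\alpha+\tfrac12-\tfrac1p>0,$$

and we write $\sigma=\alpha+1/2$. In the notation of AFG, $\sigma$ is the smoothness of $v$ and $\beta=s-1$, so $\beta>0$ is their condition $s>1$. We constrain $u$ rather than $v$, because the profile intensity does not vanish at the origin.

The minimax mean integrated squared error (MISE) of a design is

$$R(Z)=\inf_{\hat u}\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|^2_{L^2[0,1]}.$$

The rates will be expressed through the exponents

$$\gamma_b=\min\Big\{\frac{\alpha}{2\alpha+b+1},\ \frac{\beta}{2\beta+b}\Big\},\qquad b=1,2.$$

The first entry is strictly the smaller one exactly when

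$$\beta>b\,(1/p-1/2). \tag{$D_b$}$$

Condition $(D_1)$ reads $\alpha>2/p-1$, and $(D_2)$ reads $\alpha>3/p-3/2$. Both always hold when $p=2$.

Finally, define

$$\mathcal D^*\zeta(x)=\frac1{2\sqrt\pi}\int_0^\infty\frac{\zeta(x)-\zeta(x-y)}{y^{3/2}}\,dy .$$

This operator and its adjoint $\mathcal D$ are Fourier multipliers of modulus $|\xi|^{1/2}$. If $\zeta\in C^1_c(0,\infty)$, then $\mathcal D^*\zeta$ is supported in $(0,\infty)$, and Abel's inversion formula (Samko et al. (1993)) gives

$$\int\zeta u=\int_0^1(\mathcal D^*\zeta)\,v. \tag{2}$$

## 3 Lower bounds

The first result holds for every arrangement of the pixels.

**Theorem 3.1** *There is a constant $c=c(\alpha,p,M)>0$ such that every design with at most $N\ge1$ pixels satisfies*

$$R(Z)\ge cN^{-2\gamma_2}\ge cN^{-2\alpha/(2\alpha+3)}.$$

*The bound remains true if the functions in $\mathcal U$ are required to have their support in $[1/8,7/8]$.*

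For a single square image, the area and the spacing impose separate limits.

**Theorem 3.2** *There is a constant $c=c(\alpha,p,M)>0$ such that every square image of spacing $\epsilon$ and area $n$ satisfies*

$$R(Z)\ge c\,(n^{-2\gamma_1}+\epsilon^{4\beta}).$$

The first term is the familiar rate for an inverse problem of order $1/2$ (Donoho (1995)), and it remains a lower bound when the radii are observed exactly. The exponent displayed in Theorems 3.2 and 3.3 of AFG has $\sigma$ in place of $\alpha$. For our classes, $\alpha$ is the correct index.

The proof of Theorem 3.1 bounds the information summed over all resolution levels. A design must therefore share its pixels between the levels, and it cannot suit every $\alpha$ at once.

**Theorem 3.3** *Fix $p$ and $M$, and let $Z_N$ be any sequence of designs with $\#Z_N\le N$. For Lebesgue almost every $\alpha>1/p-1/2$,*

$$\limsup_{N\to\infty}\ (N/\log N)^{2\alpha/(2\alpha+3)}R(Z_N)>0 .$$

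This loss is due to the design alone, since the estimator in the definition of $R(Z_N)$ may depend on $\alpha$.

## 4 Multiresolution estimation

### 4.1 What a digital disc reveals

Let $D$ be the nonempty intersection of a disc with $\epsilon\mathbb Z^2$. Let $x^-(D)$ and $x^+(D)$ be the infimum and supremum of the squared radii of all discs having this intersection. Write $D_x$ for the digitization of a disc of squared radius $x$ whose centre is uniform on $[0,\epsilon)^2$.

**Lemma 4.1** *For every $\delta>0$ there is $K\ge1$ such that, for all $\epsilon>0$ and $x\ge\epsilon^2$,*

$$\mathbb P\{x^+(D_x)-x^-(D_x)\le K\epsilon^2\}\ge1-\delta .$$

The bound holds at every radius, with no averaging over $x$.

### 4.2 The estimator

We threshold a multiresolution expansion of $v$ and then invert, as in Abramovich and Silverman (1998). The expansion is adapted to the grids, so that its terms have unbiased estimators.

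Fix an integer $r>\sigma$. Let $\mathcal P$ be the polynomials of degree less than $r$, with an orthonormal basis $e_1,\dots,e_r$ in $L^2[0,1]$. Take $\delta=\delta(r)$ small and $K$ as in Lemma 4.1, and put $\kappa=\delta/K$.

The estimator depends on numbers $0<\omega_0\le\dots\le\omega_J\le1$ and $\nu\ge\max(2,2^J)$. For each $j\le J$, the design must contain a square image with

$$\epsilon_j^2\le\kappa2^{-j},\qquad n_j\ge2^j/\omega_j^2 . \tag{3}$$

One image may serve several levels.

*Local fits.* Let $I_{jk}=2^{-j}[k,k+1)$ for $0\le k<2^j$. In the image of level $j$, put

$$S_\ell(D)=e_\ell(2^jx^-(D)-k)$$

if $D\ne\emptyset$, $[x^-(D),x^+(D)]\subset I_{jk}$ and $x^+(D)-x^-(D)\le K\epsilon_j^2$. Otherwise put $S_\ell(D)=0$. The matrix

$$G_{\ell\ell'}=2^j\int_{I_{jk}}\mathbb E\{S_\ell(D_x)\}\,e_{\ell'}(2^jx-k)\,dx$$

is known, and we shall see that it is close to the identity. Summing over the retained profiles, define

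$$\hat a_{jk}=G^{-1}\frac{2^j}{n_j}\sum_iS(D_i)\in\mathbb R^r,\qquad \hat q_{jk}(x)=\sum_\ell\hat a_{jk,\ell}\,e_\ell(2^jx-k).$$

For $k\ge2^j$ set $\hat q_{jk}=0$.

*Details.* Choose $\Phi\in C_c^\infty(-1,1)$ with $\sum_{k\in\mathbb Z}\Phi(x-k)=1$, and write $\Phi_{jk}(x)=\Phi(2^jx-k)$. For $0\le k\le2^j$, put

$$\hat d_{0k}=\Phi_{0k}\,\hat q_{0k},\qquad \hat d_{jk}=\Phi_{jk}\sum_{l\ge0}\Phi_{j-1,l}\,(\hat q_{jk}-\hat q_{j-1,l})\quad(j\ge1). \tag{4}$$

The size of a detail at level $j$ is measured by $|d|_j=\|d\|_\infty+2^{-j}\|d'\|_\infty$.

*Thresholding.* We use a step-up rule of the kind studied by Abramovich et al. (2006). At level $j$, let $m=2^j+1$ and let $y_{(1)}\ge\dots\ge y_{(m)}$ be the ordered values of $|\hat d_{jk}|_j$. For a constant $\lambda\ge1$, set

$$t_i=\lambda\omega_j\Big(\log\frac{em}i+\frac{\log\nu}i\Big),\qquad \hat\imath=\max\{i:\ y_{(i)}>2t_{\lceil i/2\rceil}\},$$

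with $\max\emptyset=0$. Put $\tilde d_{jk}=\hat d_{jk}$ for the $\hat\imath$ largest details, and $\tilde d_{jk}=0$ for the others.

*Inversion.* The estimator $\hat u$ is the restriction to $[0,1]$ of $\mathcal D\big(\sum_{j\le J}\sum_k\tilde d_{jk}\big)$, projected onto the ball of radius $\nu$ in $L^2[0,1]$.

### 4.3 Rates of convergence

**Theorem 4.1** *For every square image of spacing $\epsilon$ and area $n\ge2$,*

$$R(Z)\le C\,(n^{-2\gamma_1}+\epsilon^{4\beta})$$

*if $(D_1)$ holds. Otherwise the same bound holds with the first term multiplied by $(\log n)^4$. The constant depends only on $\alpha$, $p$ and $M$.*

Under $(D_1)$ this matches Theorem 3.2 for all $n$ and $\epsilon$. For $p=2$, it follows that the exact-radius rate is kept if and only if

$$\epsilon=O(n^{-1/(4\alpha+4)}).$$

The pixels may thus be as wide as the square root of the finest scale being resolved. Theorem 3.1, with $N=36n/\epsilon^2$, shows that this condition stays necessary when all the spheres are large.

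Now fix the number of pixels, so that $n\asymp N\epsilon^2$. Optimizing over $\epsilon$ shows that, under $(D_1)$, the best single square image has risk of order

$$N^{-2\alpha/(2\alpha+2+\alpha/\beta)}. \tag{5}$$

This equals $N^{-2\alpha/(2\alpha+3)}$ when $p=2$, and is larger by a power of $N$ when $p<2$. Using several magnifications removes the gap.

**Theorem 4.2** *(i) For all large $N$ there is a union $Z$ of square images with $\#Z\le N$ such that*

$$R(Z)\le CN^{-2\gamma_2}$$

*if $(D_2)$ holds. Otherwise the same bound holds with an extra factor $(\log N)^5$.*

*(ii) Fix $p$, $M$ and $3/p-3/2<\alpha_1<\alpha_2$. There are such designs, and estimators, which do not depend on $\alpha$ and satisfy, for every $\alpha\in[\alpha_1,\alpha_2]$,*

$$\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|_2^2\le C_\alpha(\log N/N)^{2\alpha/(2\alpha+3)} .$$

Part (i) shows that Theorem 3.1 is sharp under $(D_2)$, and has the right exponent in every case. Part (ii) shows that the logarithm in Theorem 3.3 has the right power under $(D_2)$.

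## 5 An example: radii from pixel counts

The usual way to measure a profile is to count its pixels and take the disc of equal area. Its squared radius is

$$\tilde X_i=\epsilon^2\,\#D_i/\pi ,$$

which is unbiased for $X_i$. Let $\phi$ be a compactly supported orthonormal scaling function, and let $\phi_{mk}=2^{m/2}\phi(2^m\cdot-k)$. In our notation, the linear estimator that AFG use for their real data becomes

$$\hat u_m=\sum_k\Big\{\frac1n\sum_i(\mathcal D^*\phi_{mk})(\tilde X_i)\Big\}\phi_{mk},$$

where $i$ runs over the retained profiles. We measure its error on an interior interval, so that boundary effects play no role.

**Theorem 5.1** *Suppose that $\phi\in C^3$ and $\beta\ge1/2$. There are $c,\epsilon_0>0$ such that, for every square image of spacing $\epsilon\le\epsilon_0$ and any area, and for every $m\ge0$,*

$$\sup_{u\in\mathcal U}\mathbb E\|\hat u_m-u\|^2_{L^2[1/4,3/4]}\ge c\,\epsilon^{2\beta}.$$

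For large images, the attainable error $\epsilon^{4\beta}$ is the square of this bound. The cause is that the variance of the pixel count oscillates with the radius. This leaves a ripple of wavelength of order $\epsilon$ in the distribution of $\tilde X$. The estimator must either discard the scales below $\epsilon$, or accept a squared bias of order $\epsilon$ even for a smooth $u$.

For $p=2$ and $\alpha\ge1/2$, Theorems 3.2 and 5.1 show that with $N$ pixels no magnification and no level $m$ give $\hat u_m$ a maximal MISE of smaller order than $N^{-2\alpha/(2\alpha+4)}$. The estimator of Section 4 attains $N^{-2\alpha/(2\alpha+3)}$ from a single square image.

We close with the limits of these results. The pixels are not chosen sequentially, and the upper bounds need noiseless, separately identified profiles. The term $\epsilon^{4\beta}$ in Theorem 3.2 comes from spheres smaller than a pixel, so (5) is not claimed for $p<2$ when such spheres are excluded. Theorem 5.1 concerns the estimator $\hat u_m$, and not every procedure based on counts.

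## 6 Appendix

The constants $c,C>0$ may change from line to line. They do not depend on $u\in\mathcal U$, on the design or on the level.

For a function $f$, write $f_{jk}=2^{j/2}f(2^j\cdot-k)$; the notation $\Phi_{jk}$ keeps its meaning from Section 4. If $f\in C_c^\infty(0,1)$ and $j\ge0$ is real, interpolation between $L^p$ and a Sobolev space of integer order gives

$$\Big\|\sum_k\theta_kf_{jk}\Big\|_{\alpha p2}\le C2^{j\beta}\|\theta\|_{\ell^p}. \tag{6}$$

### 6.1 The lower bounds

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|_2=1$. Let $w=A\psi$, so that $A\psi_{jk}=2^{-j/2}w_{jk}$. We have $|\hat w(\xi)|\le C\min(|\xi|^{1/2},|\xi|^{-2})$. By Parseval's identity and the Cauchy–Schwarz inequality,

$$\sum_k|\langle f,w_{jk}\rangle|^2\le\frac1{2\pi}\sup_\xi\sum_{l\in\mathbb Z}|\hat w(\xi+2\pi l)|\int|\hat f(\xi)|^2\,|\hat w(2^{-j}\xi)|\,d\xi .$$

Since $\sum_j|\hat w(2^{-j}\xi)|$ is bounded, it follows that

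$$\sum_{j,k}|\langle f,w_{jk}\rangle|^2\le C\|f\|_2^2 . \tag{7}$$

Fix a design $Z$ and a centre $c$. Let $s_1<\dots<s_l$ be the distinct values not exceeding 1 of $|z-c|^2$, $z\in Z$. A profile centred at $c$ is seen exactly when its squared radius lies in one of the intervals $[s_1,s_2),\dots,[s_l,1]$, and that interval $I$ determines its digitization.

We give the statistician the pair $(c,I)$ for every profile seen, which can only lower the risk. These pairs form a Poisson process with intensity $dc\int_Iv$.

Let $P_c$ be the orthogonal projection in $L^2(\mathbb R)$ onto the span of the indicators of the sets $I\cap[0,1/2]$. Put

$$\mathcal I(f)=\int_{\mathbb R^2}\|P_cf\|_2^2\,dc .$$

Suppose that $v\ge c_0>0$ on $[0,1/2]$ and that $v'=v$ on $(1/2,1]$. The squared Hellinger distance between two Poisson processes is at most that between their intensities. Hence

$$H^2(v,v')\le\int\sum_I\frac{\big(\int_I(v-v')\big)^2}{\int_Iv}\,dc\le c_0^{-1}\,\mathcal I(v-v'). \tag{8}$$

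For $j\ge2$, let $K_j=\{k:2^{j-2}\le k<2^{j-1}\}$ and $\Sigma_j=\sum_{k\in K_j}\mathcal I(w_{jk})$. The rank of $P_c$ is at most $\#(Z\cap B(c,1))$. Applying (7) to an orthonormal basis of its range and integrating over $c$, we obtain the key inequality

$$\sum_{j\ge2}\Sigma_j\le C\int\#(Z\cap B(c,1))\,dc=C\pi\,\#Z . \tag{9}$$

**Lemma 6.1** *For every $\Lambda\ge1$ there is $c_\Lambda>0$ with the following properties, for all $j\ge2$.*

*(a) If $\Sigma_j\le\Lambda2^{j(2\alpha+3)}$, then $R(Z)\ge c_\Lambda2^{-2j\alpha}$.*

*(b) If $\Sigma_j\le\Lambda2^{j(2\beta+2)}$, then $R(Z)\ge c_\Lambda2^{-2j\beta}$.*

*Proof.* Fix a smooth $u_0\ge0$ which is supported in $[1/8,7/8]$, positive on $[1/4,3/4]$, and of norm at most $M/2$. Then $Au_0$ is bounded below on $[0,1/2]$. The set $K_j'$ of indices in $K_j$ with $\mathcal I(w_{jk})\le8\Sigma_j2^{-j}$ has at least $2^{j-3}$ elements.

For (a), consider

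$$u_\theta=u_0+a2^{-j\sigma}\sum_{k\in K_j'}\theta_k\psi_{jk},\qquad\theta_k=\pm1 .$$

For small $a$, we have $u_\theta\ge u_0/2$, and $u_\theta\in\mathcal U$ by (6). By (8), changing one sign gives

$$H^2\le Ca^22^{-j(2\alpha+2)}\Sigma_j2^{-j}\le Ca^2\Lambda ,$$

which is at most 1 if $a$ is small enough. The $\psi_{jk}$ are orthonormal. Assouad's lemma (Tsybakov (2009), Theorem 2.12) therefore gives $R(Z)\ge ca^22^j2^{-2j\sigma}=ca^22^{-2j\alpha}$.

For (b), choose $\chi\in C_c^\infty(0,1)$ with $\chi\ge|\psi|$, and one index $k\in K_j'$. The two functions

$$u_0+a2^{-j\beta}(\chi_{jk}\pm\psi_{jk})$$

belong to $\mathcal U$ for small $a$, and their distance is $2a2^{-j\beta}$. By (8), $H^2\le Ca^22^{-j(2\beta+1)}\Sigma_j2^{-j}\le Ca^2\Lambda$. The two-point bound completes the proof. ■

**Proof of Theorem 3.1:** By (9), $\Sigma_j\le CN$ for every $j$. Apply Lemma 6.1(a) with $2^{j(2\alpha+3)}\asymp N$, and Lemma 6.1(b) with $2^{j(2\beta+2)}\asymp N$. All the functions used are supported in $[1/8,7/8]$. ■

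**Proof of Theorem 3.2:** We have $P_c=0$ outside a square of area at most $49n$. Hence $\Sigma_j\le Cn2^j$. This bound persists if $P_c$ is replaced by the identity on that square, which covers the case of exact radii. Applying Lemma 6.1 with $2^{j(2\alpha+2)}\asymp n$ and with $2^{j(2\beta+1)}\asymp n$ gives $R(Z)\ge cn^{-2\gamma_1}$.

For the second term, let $h=\epsilon^2/4$. If $u$ is supported in $(0,h)$, every profile covers at most one pixel. The data are then independent Poisson counts at the pixels, with common mean

$$\pi\int_0^hx\,v(x)\,dx=\frac{4\sqrt\pi}3\int y^{3/2}u(y)\,dy .$$

Take a nonzero $f\in C_c^\infty(0,1)$ with $\int y^{3/2}f(y)\,dy=0$, and $\chi\in C_c^\infty(0,1)$ with $\chi\ge|f|$. For small $a$, the functions $ah^{\alpha-1/p}(\chi\pm f)(\cdot/h)$ lie in $\mathcal U$ by (6). They give the same law to the data, and their distance is $ch^\beta$. Thus $R(Z)\ge c\epsilon^{4\beta}$. ■

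**Proof of Theorem 3.3:** Put

$$j_N(\alpha)=\Big\lceil\frac{\log_2(N/\log N)}{2\alpha+3}\Big\rceil .$$

On a compact interval of values of $\alpha$, each level set of $j_N$ has length at most $C/\log N$. By (9), the integral of $\Sigma_{j_N(\alpha)}$ over that interval is at most $CN/\log N$ for large $N$. By Fatou's lemma,

$$\liminf_{N\to\infty}\frac{\log N}N\,\Sigma_{j_N(\alpha)}<\infty$$

for almost every $\alpha$. For such an $\alpha$, Lemma 6.1(a) applies at level $j_N(\alpha)$, with a fixed $\Lambda$, for infinitely many $N$. ■

### 6.2 Lattice points near a circle

**Proof of Lemma 4.1:** By scaling we may take $\epsilon=1$. We first show that a thin annular sector of large area usually contains a lattice point.

Fix $a>0$ and an angular interval $\Theta$ of length $\pi/6$. Let

$$\Omega=\{y:\ \rho^2<|y|^2\le\rho^2+a,\ \arg y\in\Theta\},$$

whose area is $|\Omega|=\pi a/12$. Let $W$ be the number of lattice points in $c+\Omega$, with $c$ uniform on the unit square. Put $\Gamma(z)=|\Omega\cap(\Omega+z)|$. Then

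$$\mathbb EW=|\Omega|,\qquad\mathbb EW(W-1)=\sum_{z\in\mathbb Z^2\setminus0}\Gamma(z),\qquad\int\Gamma=|\Omega|^2 .$$

We claim that the difference between this sum and this integral tends to zero as $\rho\to\infty$.

For large $\rho$, the diameter of $\Omega$ is less than $0.55\rho$, so $\Gamma(z)=0$ when $|z|\ge0.55\rho$. Let $1\le|z|\le0.6\rho$. Every point of the square $(\rho^2,\rho^2+a]^2$ has two preimages $y_\pm$ under the map $y\mapsto(|y|^2,|y-z|^2)$, whose Jacobian is $4|y\wedge z|$. At these preimages,

$$|y\cdot z|/|z|\le|z|/2+a/2\le\rho/2,$$

and therefore $|y\wedge z|\ge\rho|z|/2$. Integrating over the square, we find

$$\Gamma(z)=\sum_\pm\iint\frac{\mathbf 1\{\arg y_\pm\in\Theta,\ \arg(y_\pm-z)\in\Theta\}}{4|y_\pm\wedge z|}\le\frac{a^2}{\rho|z|}. \tag{10}$$

Suppose that $z/\rho\to z_0$ with $0<|z_0|<0.6$. The points $y_\pm/\rho$ converge, uniformly on the square, to the intersections of the unit circles centred at $0$ and $z_0$. So $\rho^2\Gamma(z)$ has a limit depending only on $z_0$, unless a limiting argument is an endpoint of $\Theta$. The exceptional $z_0$ lie on finitely many circles.

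The sum over $z\ne0$ is the integral in $z_0$ of $\rho^2\Gamma(z)\mathbf 1\{z\ne0\}$, where $z$ is the lattice point nearest to $\rho z_0$. Similarly, $\int_{|z|\ge1}\Gamma$ is the integral of $\rho^2\Gamma(\rho z_0)\mathbf 1\{|\rho z_0|\ge1\}$. By (10), both integrands are dominated by $2a^2|z_0|^{-1}\mathbf 1\{|z_0|\le1\}$, so the two integrals have the same limit. Moreover,

$$\int_{|z|<1}\Gamma\le|\Omega|\sup_y|\Omega\cap B(y,1)|\to0 .$$

This proves the claim. Hence $\operatorname{Var}W\to|\Omega|$, and Chebyshev's inequality gives $\mathbb P(W=0)\le24/(\pi a)$ for large $\rho$.

Now take $\Theta$ centred on each of the four coordinate half-axes, and take $\rho^2=x-a$ or $\rho^2=x$. This gives four inner and four outer sectors. Choose $a=192/(\pi\delta)$. There is $x_0\ge5a$ such that, for $x\ge x_0$, all eight sectors contain a lattice point with probability at least $1-\delta$.

On that event, let $B(c',\sqrt{x'})$ have the same digitization as $B(c,\sqrt x)$. The affine function

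$$F(z)=(|z-c'|^2-x')-(|z-c|^2-x)=F(c)+2(c-c')\cdot(z-c)$$

is at most $a$ at the four inner points, and at least $-a$ at the four outer points. Every direction is within an angle $\pi/3$ of the direction from $c$ to some inner point, and likewise for the outer points. Thus $c$ lies in the convex hull of either set, and $|F(c)|\le a$.

Using the inner point closest in direction to $c-c'$, we get $|c-c'|\sqrt{x-a}\le2a$, and so $|c-c'|^2\le a$. Since $F(c)=|c-c'|^2+x-x'$, it follows that $|x'-x|\le2a$.

It remains to treat $1\le x<x_0$. A disc of radius $\rho\ge1$ contains between $\pi(\rho-1)^2$ and $\pi(\rho+1)^2$ lattice points. Hence $x^+(D_x)\le(\sqrt{x_0}+2)^2$ for every centre. The lemma holds with $K=\max\{4a,(\sqrt{x_0}+2)^2\}$. ■

### 6.3 The upper bounds

*Step 1: smoothness of $v$.* Let $I_{jk}^*=2^{-j}[k-2,k+4]$. Let $E_{jk}$ be the distance from $v=Au$ to $\mathcal P$ in the supremum norm on $I_{jk}^*$. We claim that $v$ is continuous, that $\sup_{[0,1]}v\le C$, and that for $j\ge1$,

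$$\sum_{k=0}^{2^j}E_{jk}^p\le C2^{-j\beta p}. \tag{11}$$

On $[-1,\infty)$, the function $v$ coincides with the convolution $v^*$ of $u$ and a smoothly truncated Abel kernel. That kernel belongs to $B^{1/2}_{1,\infty}$. By Young's inequality, the Littlewood–Paley pieces of $v^*$ satisfy $\|v_l^*\|_p\le C2^{-l\sigma}$. Hence $\|v_l^*\|_\infty\le C2^{-l\beta}$, which gives continuity and boundedness.

If $f$ has its spectrum in $|\xi|\le C2^l$, the Plancherel–Pólya inequality gives

$$\sum_k\sup_{I_{jk}^*}|f|^p\le C2^{\max(j,l)}\|f\|_p^p .$$

For $l\ge j$, apply this to $v_l^*$. The contribution to the $\ell^p$ norm of $(E_{jk})_k$ is at most $C2^{-l\beta}$. For $l<j$, subtract Taylor polynomials and apply it to the $r$th derivative of $v_l^*$. The contribution is at most $C2^{-jr}2^{j/p}2^{l(r-\sigma)}$. Summing over $l$ proves (11).

*Step 2: the local fits.* Let $S$ be invariant under lattice translations, with $S(\emptyset)=0$. For every disc with a nonempty digitization, exactly $n/\epsilon^2$ of its lattice translates are retained. So $\sum_iS(D_i)$ is a compound Poisson variable, with cumulants

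$$n\int_0^1\mathbb E\{S(D_x)^l\}\,v(x)\,dx,\qquad l\ge1. \tag{12}$$

Let $x\in I_{jk}$ be at distance more than $\delta2^{-j}$ from both endpoints. By (3) and Lemma 4.1, with probability at least $1-\delta$ we have $|S_\ell(D_x)-e_\ell(2^jx-k)|\le C_r\delta$. Therefore $G=\mathrm{Id}+O_r(\delta)$, and we fix $\delta$ so that $\|G-\mathrm{Id}\|\le1/2$.

Since $S(D_x)=0$ for $x\notin I_{jk}$, we may write $\mathbb E\hat q_{jk}=Q_{jk}v$. Here $Q_{jk}$ is linear, depends only on the restriction to $I_{jk}$, and reproduces $\mathcal P$. The coefficients of $Q_{jk}f$ are bounded by $C\sup_{I_{jk}}|f|$. For $j>J$ or $k\ge2^j$, let $Q_{jk}$ be the orthogonal projection onto $\mathcal P$ in $L^2(I_{jk})$, which has the same properties. Put $q_{jk}=Q_{jk}v$ in all cases.

At a given level, the vectors $\hat a_{jk}$ use disjoint sets of profiles and are independent. By (3) and (12), each coordinate of $(\hat a_{jk}-\mathbb E\hat a_{jk})/\omega_j$ is a centred compound Poisson variable with variance at most $C$ and jumps at most $C\omega_j\le C$. Consequently,

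$$\mathbb E\exp\big(\|\hat a_{jk}-\mathbb E\hat a_{jk}\|_\infty/\omega_j\big)\le C . \tag{13}$$

*Step 3: the expansion.* Define $d_{jk}$ for all $j\ge0$ by (4), with $q$ in place of $\hat q$. Only the indices $l$ with $|2l-k|\le2$ contribute, and their intervals $I_{j-1,l}$ lie in $I_{jk}^*$. Subtracting a best polynomial approximation shows that $\theta_{jk}:=|d_{jk}|_j\le CE_{jk}$ for $j\ge1$. Also $\theta_{0k}\le C$. By (11), and since $p\le2$,

$$\|\theta_{j\cdot}\|_{\ell^2}\le\|\theta_{j\cdot}\|_{\ell^p}\le C2^{-j\beta}. \tag{14}$$

Let $f_k$ be smooth functions with $\operatorname{Supp}(f_k)\subset\operatorname{Supp}(\Phi_{jk})$. The inequality $\|\mathcal Df\|_2^2\le\|f\|_2\|f'\|_2$ and the bounded overlap of the supports give

$$\Big\|\mathcal D\sum_kf_k\Big\|_2^2\le C\sum_k|f_k|_j^2 . \tag{15}$$

On $[0,\infty)$, the sum of the $d_{jk}$ over levels up to $j'$ telescopes to $\sum_{k\ge0}\Phi_{j'k}q_{j'k}$, which converges uniformly to $v$. By (14) and (15), the series $\sum_{j,k}d_{jk}$ also converges in $H^{1/2}(\mathbb R)$. By (2), its image under $\mathcal D$ equals $u$ on $(0,1)$.

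Put $\Delta_j^2=\sum_k|\tilde d_{jk}-d_{jk}|_j^2$. As soon as $\nu\ge\sup_{\mathcal U}\|u\|_2$, the final projection cannot increase the error, and

$$\|\hat u-u\|_2\le C\Big(\sum_{j\le J}\Delta_j+2^{-J\beta}\Big). \tag{16}$$

*Step 4: the noise.* Fix $j\le J$, and put $\xi_k=|\hat d_{jk}-d_{jk}|_j$, with ordered values $\xi_{(1)}\ge\dots\ge\xi_{(m)}$. Each $\xi_k$ is bounded by a constant times the sum of the coefficient errors of one fit at level $j$ and at most three fits at level $j-1$. Each fit enters at most five of the $\xi_k$.

Use (13), independence within each level, and the Cauchy–Schwarz inequality between the two levels. For any set of $i$ indices, we obtain

$$\mathbb E\exp\Big\{\sum\xi_k/(C_1\omega_j)\Big\}\le C_2^i .$$

Hence, if $\lambda$ is large enough,

$$\mathbb P(\xi_{(i)}>t_i)\le\Big(\frac{C_2em}i\Big)^i\exp\Big(-\frac{it_i}{C_1\omega_j}\Big)\le2^{-i}\nu^{-4}.$$

The required size of $\lambda$ depends on $u$ only through a bound for $\sup_{[0,1]}v$.

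The event $\mathcal E$ that $\xi_{(i)}\le t_i$ for all $i$ and all $j\le J$ thus has probability at least $1-C\nu^{-3}$. Because $\|\hat u\|_2\le\nu$, its complement contributes at most $C/\nu$ to the MISE.

*Step 5: thresholding.* We work on $\mathcal E$. Let $s=\#\{k:\theta_{jk}>\omega_j\}$ and $\mu=\sum_k\min(\theta_{jk}/\omega_j,1)^2$, so that $s\le\mu\le m$.

If $\hat\imath\ge1$, fewer than $\hat\imath/2$ indices have $\xi_k>t_{\lceil\hat\imath/2\rceil}$. So more than half of the kept details have $\theta_{jk}>t_{\lceil\hat\imath/2\rceil}\ge\omega_j$, and $\hat\imath\le2s$. Since $t_i$ is decreasing, the three kinds of details contribute to $\Delta_j^2$ as follows.

- The kept details contribute at most $2\sum_{i\le s}t_i^2$.
- The discarded details with $\theta_{jk}\le\omega_j$ contribute at most $\omega_j^2\mu$.
- There are at most $s$ other discarded details. For them $\theta_{jk}\le|\hat d_{jk}|_j+\xi_k$, and $y_{(i)}\le2t_{\lceil i/2\rceil}$ for $i>\hat\imath$. They contribute at most $C\sum_{i\le s}t_i^2$.

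Summing the thresholds, we get

$$\Delta_j^2\le C\omega_j^2\big\{\mu+s\log^2(em/s)+\mathbf 1\{s\ge1\}\log^2\nu\big\},$$

where the middle term is zero if $s=0$. By (14),

$$\mu\le C\min\big\{2^j,\ (2^{-j\beta}/\omega_j)^p,\ (2^{-j\beta}/\omega_j)^2\big\}.$$

Note that $2^{-j\beta p}=2^j2^{-j\sigma p}$. For any fixed $q\in(0,p)$ we have $s\log^2(em/s)\le Cm(s/m)^{q/p}$. We deduce the two bounds

$$\Delta_j^2\le C2^j\omega_j^2\min\{1,(2^{-j\sigma}/\omega_j)^q\}+C\log^2\nu\,\min\{\omega_j^2,2^{-2j\beta}\}, \tag{17}$$

$$\Delta_j^2\le C\log^2\nu\,\min\{\omega_j^{2-p}2^{-j\beta p},\,2^{-2j\beta}\}. \tag{18}$$

*Step 6: summation.* Let $b\in\{1,2\}$, and let $j_*$ be the largest integer with $2^{j_*(2\sigma+b)}\le\nu$. Suppose that

$$\omega_j^2=2^{bj+\eta|j-j_*|}/\nu, \tag{19}$$

where $\eta\ge0$ is small. Then $2^{j_*}\omega_{j_*}^2\asymp2^{-2\alpha j_*}\asymp\nu^{-2\alpha/(2\alpha+b+1)}$.

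Assume first that $(D_b)$ holds. For $j\le j_*$, the first term of (17) is at most $C\nu^{-2\gamma_b}2^{-(1+b-\eta)(j_*-j)}$. For $j>j_*$, it is at most $C\nu^{-2\gamma_b}2^{-\tau(j-j_*)}$, where

$$\tau=\sigma q-1-(b+\eta)(1-q/2).$$

At $q=p$ and $\eta=0$, this equals $\beta p-b(1-p/2)>0$. So $\tau>0$ when $q$ is close to $p$ and $\eta$ is small.

For the second term of (17), we have $\omega_j^2\le2^{(b+\eta)j}\nu^{\eta-1}$, and so

$$\min\{\omega_j^2,2^{-2j\beta}\}\le\nu^{-2\beta(1-\eta)/(2\beta+b+\eta)} .$$

By $(D_b)$, this exponent is strictly larger than $2\gamma_b$ in absolute value for small $\eta$. There are at most $C\log\nu$ levels, so $\sum_j\Delta_j\le C\nu^{-\gamma_b}$. Together with (16), Step 4 and $\gamma_b<1/2$, this gives

$$\sup_{u\in\mathcal U}\mathbb E\|\hat u-u\|_2^2\le C\,(\nu^{-2\gamma_b}+2^{-2J\beta}). \tag{20}$$

If $(D_b)$ fails, take $\eta=0$. The first entry of the minimum in (18) is nondecreasing in $j$, and the second is decreasing. They agree when $\omega_j=2^{-j\beta}$, with common value $\nu^{-2\gamma_b}$. So (20) holds with its first term multiplied by $\log^4\nu$.

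**Proof of Theorem 4.1:** Use the same image at every level. Take $b=1$, $\eta=0$ and $\nu=n$, and let $J$ be the largest integer with $2^J\le\min(n,\kappa\epsilon^{-2})$. Then (3) holds, and $2^{-2J\beta}\le C(n^{-2\gamma_1}+\epsilon^{4\beta})$. The result follows from Step 6. If $n$ is bounded or $\epsilon^2>\kappa$, the zero estimator suffices. ■

**Proof of Theorem 4.2:** Take $b=2$ in (19), with $\eta\le\min(1,2\beta)$ small enough for Step 6. Let $J$ be the largest level with $\omega_J\le1$. Then $J\ge j_*$ and

$$2^{-2J\beta}\le C\nu^{-2\beta/(2+\eta)}\le C\nu^{-2\gamma_2}.$$

At level $j$, use an image with $\epsilon_j^2=\kappa2^{-j}$ and the smallest area allowed by (3). It has at most $C4^j/\omega_j^2=C\nu2^{-\eta|j-j_*|}$ pixels.

Under $(D_2)$, take $\eta>0$. The total number of pixels is at most $C\nu$, so we may take $\nu=cN$, and (20) gives the first assertion of (i).

With $\eta=0$, the total is at most $C\nu\log\nu$, and we take $\nu=cN/\log N$. Step 6 gives the second assertion of (i), and also the bound in (ii). In this case the procedure involves $\alpha$ only through $r$ and $\lambda$. Take $r>\alpha_2+1/2$. Since the classes decrease as $\alpha$ increases, the value of $\lambda$ required for $\alpha_1$ serves for all $\alpha\in[\alpha_1,\alpha_2]$. ■

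### 6.4 Pixel counts

We use two classical facts about the number of points of $\mathbb Z^2$ in a disc of radius $\rho$. It differs from $\pi\rho^2$ by $O((1+\rho)^{2/3})$, uniformly in the centre (see Huxley (1996)). For a uniform centre, its variance is $\rho^2\sum_{z\ne0}|z|^{-2}J_1(2\pi\rho|z|)^2$, where $J_1$ is the Bessel function (Kendall (1948)).

Put $\tilde X_x=\epsilon^2\#D_x/\pi$ and $\vartheta(x)=4\pi\sqrt x/\epsilon$. The expansion $J_1(t)^2=(1-\sin2t)/(\pi t)+O(t^{-2})$ gives, uniformly for $x\in(0,1]$,

$$\mathbb E\tilde X_x=x,\qquad|\tilde X_x-x|\le C\epsilon^{4/3}, \tag{21}$$

$$V(x):=\operatorname{Var}\tilde X_x=\frac{\epsilon^3\sqrt x}{2\pi^4}\sum_{z\in\mathbb Z^2\setminus0}\frac{1-\sin(|z|\vartheta(x))}{|z|^3}+O(\epsilon^4). \tag{22}$$

**Proof of Theorem 5.1:** Let $K_0$ be a large constant, chosen below.

*Case 1: $2^m<K_0/\epsilon$.* On $[1/4,3/4]$, the estimator lies in a fixed linear space of dimension $d\le C/\epsilon$. Choose $j$ with $2d\le\#K_j$ and $2^j\le C/\epsilon$, and a nonnegative $f\in C_c^\infty(0,1)$ with $\|f\|_2=1$.

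The $f_{jk}$, $k\in K_j$, are orthonormal, and their squared projections on the space sum to at most $d$. One of them is therefore at squared distance at least $1/2$ from it. For that index and small $a$, the function $a2^{-j\beta}f_{jk}$ lies in $\mathcal U$ and has squared error at least $c\epsilon^{2\beta}$.

*Case 2: $2^m\ge K_0/\epsilon$.* Take $u=u_0$ from Lemma 6.1, and a smooth nonzero $\chi\ge0$ supported in $(1/3,2/3)$. Put $\zeta_0=\chi e^{i\vartheta}$, so that $\|\zeta_0^{(l)}\|_\infty\le C\epsilon^{-l}$ for $l\le4$. Let $\zeta$ be the orthogonal projection of $\zeta_0$ onto the span of the $\phi_{mk}$. For large $K_0$, it is supported in $[1/4,3/4]$.

Since $\phi\in C^3$, this projection is local and reproduces cubic polynomials (Meyer (1990), Chapter 2). Hence

$$\|(\zeta-\zeta_0)^{(l)}\|_\infty\le CK_0^{-1}\epsilon^{-l},\qquad l\le3. \tag{23}$$

By (2) and (12),

$$\mathbb E\int\zeta\,(\hat u_m-u)=\mathcal B(\mathcal D^*\zeta),\qquad\text{where }\ \mathcal B(f)=\int_0^1\{\mathbb Ef(\tilde X_x)-f(x)\}\,v(x)\,dx .$$

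Empty digitizations cause no difficulty, because $\mathcal D^*\zeta(0)=0$.

Splitting the integral that defines $\mathcal D^*$ at $y=\epsilon$ gives

$$\|\mathcal D^*f\|_\infty\le C(\epsilon^{-1/2}\|f\|_\infty+\epsilon^{1/2}\|f'\|_\infty). \tag{24}$$

By (21) and (22), $|\mathcal B(f)|\le C\epsilon^3\|f''\|_\infty$. With (23) and (24), this yields

$$|\mathcal B(\mathcal D^*\zeta-\mathcal D^*\zeta_0)|\le CK_0^{-1}\epsilon^{1/2}. \tag{25}$$

Put $f_0=\mathcal D^*\zeta_0$. By (24), $\|f_0'''\|_\infty\le C\epsilon^{-7/2}$. By (21) and (22), $\mathbb E|\tilde X_x-x|^3\le C\epsilon^{13/3}$. Taylor's formula therefore gives

$$\mathcal B(f_0)=\tfrac12\int_0^1f_0''\,V\,v+O(\epsilon^{5/6}).$$

Substitute $\epsilon y$ for $y$ in the integral defining $f_0''=\mathcal D^*\zeta_0''$. Dominated convergence shows that, boundedly on $(0,1]$ as $\epsilon\to0$,

$$\epsilon^{5/2}e^{-i\vartheta(x)}f_0''(x)\to-4\pi^2(2\pi i)^{1/2}x^{-5/4}\chi(x).$$

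Now insert (22), whose series converges absolutely. By the Riemann–Lebesgue lemma, all terms vanish in the limit except those of the four vectors with $|z|=1$. Each of these contributes the mean value $-i/2$ of $-e^{i\vartheta}\sin\vartheta$. Thus, for a constant $c_1\ne0$,

$$\epsilon^{-1/2}\mathcal B(f_0)\to c_1\int x^{-3/4}\chi(x)v(x)\,dx\ne0 .$$

Choose $K_0$ so that the right side of (25), divided by $\epsilon^{1/2}$, is less than half the modulus of this limit. For small $\epsilon$ we then have $|\mathcal B(\mathcal D^*\zeta)|\ge c\epsilon^{1/2}$. Since $\|\zeta\|_2\le\|\chi\|_2$,

$$\mathbb E\|\hat u_m-u\|^2_{L^2[1/4,3/4]}\ge c\epsilon\ge c\epsilon^{2\beta},$$

where the last step uses $\beta\ge1/2$. ■
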